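\documentclass[10pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newtheorem*{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\fr}[1]{\mathfrak{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Exact Lyapunov exponents for time-correlated products of complex random transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous products on a complex simple Lie group are studied for every centered Gaussian noise that is stationary, isotropic and scales like white noise. In this class strain and vorticity are both white, but they can be coupled through the Hilbert transform, which gives the noise a long memory. It is shown that $g^\dagger g$ evolves, up to a random rotation, as it does for a white noise with different intensities above and below the diagonal. For $\mathrm{SL}(n,\mathbf C)$ the whole Lyapunov spectrum is computed in terms of a logarithmic mean. This gives a sharp lower bound, within the class, at given strain and vorticity. If the noise has only positive frequencies, the exponents vanish and the shear does not freeze exponentially. For $\mathrm{SL}(n,\mathbf C)$ the logarithms of the singular values are then exactly a traceless Dyson Brownian motion.
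\end{abstract}

\section{Introduction}

The solutions of a linear equation $\dot{\mathbf y}=X(t)\mathbf y$ with random coefficients are described by the time-ordered exponential
\[
g(t)=\mathrm T\exp\int_0^tX(t')\,dt' .
\]
Their growth is measured by the finite-time Lyapunov exponents, which are the eigenvalues of $(2t)^{-1}\log g^\dagger g$. As in fluid mechanics, I call the Hermitian part of $X$ the strain and the anti-Hermitian part the vorticity.

The basic solvable case is isotropic Gaussian white noise \cite{newman,gk}. Gamba \cite{gamba} treated it on all real semisimple groups, complex ones included, by means of the Iwasawa decomposition $g=kan$. If the strain has intensity $\sigma$, then $\log a(t)$ is a Brownian motion with drift $\sigma\rho$, where $\rho$ is half the sum of the positive roots counted with multiplicity. The Lyapunov spectrum is therefore $\sigma\rho$, whatever the vorticity, and the shear $n(t)$ freezes exponentially fast. For $\mathrm{SL}(n,\mathbf C)$ one has (see also \cite{forrester})
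\begin{equation}\label{white}
\lambda_k=\sigma\,(n+1-2k).
\end{equation}

Gamba attributes the solvability to Markovianity, Gaussianity and compatibility with the group structure. The purpose of this work is to find out how much survives when the first assumption is dropped. Time-correlated noise has been studied in two dimensions \cite{cfkl}, in high dimension \cite{fkl}, and for isotropic processes with a finite correlation time \cite{iksz}. Here I keep Gaussianity, isotropy and stationarity, and also the scaling of white noise, so that no correlation time is introduced.

On a complex simple group these requirements leave a family with four real parameters. The strain is still white, with intensity $\sigma$, and so is the vorticity, with intensity $\vartheta$. However, the spectral density of $X$ can take different values $S_+$ and $S_-$ at positive and negative frequencies. Strain and vorticity then have a cross-correlation that decays like $1/t$.

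For every such noise, $g^\dagger g$ has the same law as for an explicit \emph{anisotropic white} noise, up to a uniformly random rotation (Theorem~\ref{t1}). For $\mathrm{SL}(n,\mathbf C)$ the reduced model can be solved, and (\ref{white}) is replaced by
\begin{equation}\label{main}
\lambda_k=\frac12\left(\frac{S_+-S_-}{\log S_+-\log S_-}+\sigma-\vartheta\right)(n+1-2k)
\end{equation}
(Theorem~\ref{t2}). Within this family, the white-noise value is thus the upper end of an interval of possible spectra. The lower end is given by (\ref{kmin}) below. For the other complex simple groups I obtain the analogue of (\ref{main}) only for the combinations of exponents attached to cominuscule roots.

In the extreme case $S_-=0$ the vorticity is the Hilbert transform of the strain, and the results of \cite{gamba} fail on every complex simple group (Theorem~\ref{t3}). All the exponents vanish and the shear does not freeze exponentially. The finite-time exponents can still be described exactly: they have the law of the eigenvalues of the time-averaged strain.

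To my knowledge the three theorems are new, but several of the ideas have precedents. One-sided Fourier spectra are known to suppress backscattering \cite{gasymov,khp}, and analytic Gaussian noise was used in rough path theory by Unterberger \cite{unterberger}. The action of the affine Weyl group by gauge transformations is classical \cite{frenkel}. A logarithmic mean appears in the spectral radius of large matrices with different variances above and below the diagonal \cite{ah}. The Poisson structure of Sec.~\ref{volume} is due to Khoroshkin, Radul and Rubtsov \cite{krr}, and the process that appears in Theorem~\ref{t3} is the infinite Brownian loop of \cite{abj}.

Sec.~\ref{noise} describes the noises and Sec.~\ref{reduction} proves the reduction. In Sec.~\ref{volume} I find the stationary measure of the reduced process, and in Sec.~\ref{stat} I derive the statistics of the exponents. Sec.~\ref{examples} contains the lower bound and some examples. The time-ordered exponential is constructed in the Appendix.

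\section{Scale-invariant noise on complex Lie algebras}\label{noise}

Let $G$ be a simply connected complex simple Lie group, realized as a matrix group stable under $g\to g^\dagger$. Let $K$ be its unitary subgroup and $\fr p$ the space of Hermitian elements of its Lie algebra $\fr g$. Put $(X,X')=\mathrm{Tr}\,XX'^\dagger$.

Fix a maximal Abelian subspace $\fr a\subset\fr p$ with orthonormal basis $H_l$, and a set of positive roots. Roots and weights are identified with elements of $\fr a$. The root vectors are normalized by $|E_\alpha|=1$ and $E_\alpha^\dagger=E_{-\alpha}$, so that $[E_\alpha,E_{-\alpha}]=\alpha$. Root spaces have real dimension two, hence
\[
\rho=\sum_{\alpha>0}\alpha .
\]

Each $g\in G$ lies in $Ke^{R(g)}K$ for a unique $R(g)$ in the closed positive chamber of $\fr a$. The finite-time exponents in a holomorphic representation are the values of its weights on
\[
\lambda(t)=R(g(t))/t .
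\]
Both $R(g)$ and the Iwasawa factors $a,n$ are functions of $g^\dagger g$.

Let $X$ be a centered Gaussian generalized process with values in $\fr g$. Throughout the paper it is assumed to be
\begin{enumerate}
\item stationary;
\item isotropic, that is, invariant in law under $\mathrm{Ad}\,K$;
\item scale-invariant, that is, $\sqrt r\,X(rt)$ has the law of $X(t)$ for all $r>0$.
\end{enumerate}

Write $X=\sum_jz_jF_j$, where $F_j$ is an orthonormal basis of $\fr p$. The real representation $\fr p$ of $K$ is absolutely irreducible. By Schur's lemma the complex processes $z_j$ are therefore independent copies of one process $z$. By scale invariance, the spectral measure of $(z,\bar z)$ has a constant density on each half-line (compare \cite{dp}). Put $z(f)=\int zf\,dt$ and $\hat f(\omega)=\int fe^{i\omega t}dt$. For real test functions one gets
\begin{equation}\label{cov}
\av{z(f)z(f')}=\tau\int ff'\,dt,\qquad
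\av{z(f)\overline{z(f')}}=\int S_{\operatorname{sgn}\omega}\,\hat f\,\overline{\hat f'}\,\frac{d\omega}{2\pi}.
\end{equation}
The only constraints on the parameters are $S_\pm\ge0$, $\tau\in\mathbf C$ and $|\tau|^2\le S_+S_-$.

I use the notation
\[
s=\frac{S_++S_-}2,\qquad c=\frac{S_+-S_-}2,\qquad
L=\frac{S_+-S_-}{\log S_+-\log S_-}=\frac{c}{\operatorname{artanh}(c/s)} ,
\]
with $L=s$ if $c=0$ and $L=0$ if $S_+S_-=0$. In the time domain,
\[
\av{z(t)\bar z(t')}=s\,\delta(t-t')+\frac{ic}{\pi}\,\mathrm{p.v.}\frac1{t-t'} .
\]
The strain $\sum\Re z_j\,F_j$ and the vorticity $i\sum\Im z_j\,F_j$ are white noises, with intensities
\begin{equation}\label{sv}
\sigma=\tfrac12(s+\Re\tau),\qquad \vartheta=\tfrac12(s-\Re\tau).
\end{equation}
In these variables the constraint reads
\begin{equation}\label{constraint}
c^2+(\Im\tau)^2\le4\sigma\vartheta .
\end{equation}
The full noise $X$ is white exactly when $c=0$. The model of \cite{gamba} has $c=\Im\tau=0$.

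The process $g(t)$ is defined with the discretization of \cite{gamba}. It is the limit in probability, as $\epsilon\to0$, of the products
\[
g_j=\exp\Big(\int_{(j-1)\epsilon}^{j\epsilon}X\,dt\Big)\,g_{j-1},\qquad g_0=1 .
\]
The Appendix shows that this limit exists and has continuous paths. It also justifies all the limits taken in the next section.

\section{Reduction to a Markov process}\label{reduction}

Let $(x,y)$ be a circularly symmetric Gaussian pair and $\zeta$ a centered complex Gaussian variable, with
\begin{equation}\label{pair}
\av{|x|^2}=S_+,\quad\av{|y|^2}=S_-,\quad\av{x\bar y}=\tau,\qquad
\av{|\zeta|^2}=s,\quad\av{\zeta^2}=\tau .
\end{equation}
Let $(x_\alpha(t),y_\alpha(t))$, for $\alpha>0$, and $\zeta_l(t)$ be independent white noises with these covariances per unit time. Define
\[
Y=D'+W,\qquad D'=\sum_l\zeta_lH_l,\qquad W=\sum_{\alpha>0}\big(x_\alpha E_\alpha+\bar y_\alpha E_{-\alpha}\big).
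\]
For $\mathrm{SL}(n,\mathbf C)$, the entries of $Y$ have intensity $S_+$ above the diagonal and $S_-$ below it. Let $h(t)$ be the Stratonovich solution of $\dot h=Yh$ with $h(0)=1$.

\begin{theorem}\label{t1}
Let $k$ be Haar distributed on $K$ and independent of $h$. Then the processes $g^\dagger(t)g(t)$ and $k^\dagger h^\dagger(t)h(t)k$, $t\ge0$, have the same law.
\end{theorem}

Call two noises \emph{equivalent}, written $\sim$, if their processes $g^\dagger g$ have the same finite-dimensional laws after conjugation by an independent Haar element of $K$. This relation passes to limits in law.

A gauge transformation $X\to\gamma X\gamma^{-1}+\dot\gamma\gamma^{-1}$ with $\gamma(t)\in K$ turns $g(t)$ into $\gamma(t)g(t)\gamma(0)^{-1}$. It therefore produces an equivalent noise, \emph{even if $\gamma$ depends on the noise}. Since $X$ is isotropic, the theorem amounts to $X\sim Y$. This is proved in four steps.

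\paragraph*{Periodic noise.}
Fix a period $T$. The modes
\[
T^{-1/2}e^{2\pi imt/T}E_\alpha,\qquad T^{-1/2}e^{2\pi imt/T}H_l\qquad(m\in\mathbf Z)
\]
form an orthonormal basis of $L^2([0,T],\fr g)$. Call a mode positive if $m>0$, or if $m=0$ and it is proportional to $E_\alpha$ with $\alpha>0$. Set
\begin{equation}\label{periodic}
X^T=Z+\sum_{b\ \mathrm{positive}}\big(x_b\,b+\bar y_b\,b^\dagger\big),\qquad Z=T^{-1/2}\sum_l\zeta_lH_l .
\end{equation}
Here the $(x_b,y_b)$ and the $\zeta_l$ are independent copies of the variables (\ref{pair}). The law of a finite sum $\sum(x_bb+\bar y_bb^\dagger)$ does not change if the modes $b$ are replaced by another orthonormal basis of their span.

\paragraph*{Reflections.}
Consider the alcove
\[
\mathcal A=\{\Xi\in\fr a:\ 0<-(\alpha,\Xi)<2\pi/T\ \text{ for all }\alpha>0\}.
\]
I claim that if $\Theta\in\fr a$, and $\Theta'$ is its reflection in a wall of $\mathcal A$, then on $[0,T]$
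\begin{equation}\label{reflect}
i\Theta+X^T\sim i\Theta'+X^T .
\end{equation}

Choose a point $\Xi$ in the relative interior of the wall. The gauge transformation $\gamma=e^{-i\Xi t}$ gives the mode $(\alpha,m)$ the frequency $\nu=2\pi m/T-(\alpha,\Xi)$. For the modes along $H_l$, read $\alpha=0$. Exactly one positive mode $(\alpha_0,m_0)$ gets frequency zero, and the wall lies in the hyperplane $(\alpha_0,\cdot)=2\pi m_0/T$. All the other positive modes have $\nu>0$.

Keep only the modes with $|\nu|\le\Lambda$. The transformed noise is then the sum of an oscillating part and an independent constant part
\[
M=i(\Theta-\Xi)+Z+T^{-1/2}\big(xE_{\alpha_0}+\bar yE_{-\alpha_0}\big).
\]

Let $K_0\cong\mathrm{SU}(2)$ be the subgroup of $K$ attached to $\alpha_0$. It commutes with $e^{i\Xi T}$, because $(\alpha_0,\Xi)T\in2\pi\mathbf Z$. The modes of a given frequency $\nu>0$ are all positive. They span $e^{i\nu t}\fr g_\nu$, where $\fr g_\nu$ is the eigenspace of $\mathrm{Ad}\,e^{i\Xi T}$ with eigenvalue $e^{-i\nu T}$. The group $K_0$ acts unitarily on each $\fr g_\nu$, so the law of the oscillating part is $K_0$-invariant.

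Next, the two matrices
\[
\begin{pmatrix}u&v\\v'&-u\end{pmatrix},\qquad
\begin{pmatrix}-u&v\\v'&u\end{pmatrix}\qquad(u,v,v'\in\mathbf C)
\]
are conjugate under $\mathrm{SU}(2)$. Indeed, the Hermitian and anti-Hermitian parts of the first matrix are two vectors of $\mathbf R^3$. The second matrix is obtained by applying the same reflection to both. On any two given vectors, a reflection of $\mathbf R^3$ agrees with a rotation.

Let $w$ be the linear reflection in $\alpha_0$, extended to $\fr a+i\fr a$. The previous observation gives an element $k_0\in K_0$, which can be chosen as a measurable function of $M$, such that
\[
k_0Mk_0^{-1}=iw(\Theta-\Xi)+wZ+T^{-1/2}\big(xE_{\alpha_0}+\bar yE_{-\alpha_0}\big).
\]
Apply the constant gauge transformation $k_0$. The oscillating part keeps its law and stays independent of $M$. Moreover $wZ$ has the law of $Z$.

Now undo the transformation $e^{-i\Xi t}$. The result has the law of the truncation of $i\Theta'+X^T$, with $\Theta'=\Xi+w(\Theta-\Xi)$. Letting $\Lambda\to\infty$ proves (\ref{reflect}).

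\paragraph*{Translation to infinity.}
The reflections in the walls of $\mathcal A$ generate the affine Weyl group. This group contains the translations by $2\pi/T$ times the coroot lattice. Hence $X^T\sim i\Theta_T+X^T$, where
\[
\Theta_T=\frac{2\pi}T\,\lceil T^2\rceil\sum_{\alpha>0}\alpha^\vee .
\]
The gauge transformation $e^{-i\Theta_Tt}$ removes the drift. Applying it to truncated series and passing to the limit gives
\[
X^T\sim\tilde X^T:=e^{-i\Theta_Tt}\,X^T\,e^{i\Theta_Tt}.
\]

The $E_\alpha$ component of $\tilde X^T$ has variance $S_+$ at frequencies above $-(\alpha,\Theta_T)$, and variance $S_-$ below. As $T\to\infty$, this threshold tends to $-\infty$ for $\alpha>0$ and to $+\infty$ for $\alpha<0$. The covariances without complex conjugation are, for $X^T$ and $\tilde X^T$ alike, those of $X$. The covariances with conjugation are Riemann sums.

It follows that, on every fixed time interval, $X^T$ converges in law to $X$ and $\tilde X^T$ converges in law to $D+W$. Here $D$ is distributed as the component of $X$ in $\fr a+i\fr a$, and is independent of $W$. Therefore
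\[
X\sim D+W .
\]

\paragraph*{Removal of the diagonal vorticity.}
Only $D$ still has memory. Let $D_\epsilon$ be its piecewise constant average on a mesh of size $\epsilon$. Write $D_\epsilon=\Re D_\epsilon+i\Im D_\epsilon$, with both parts in $\fr a$.

Conditionally on $D$, the noise $D_\epsilon+W$ defines an ordinary Stratonovich equation. The gauge transformation $\exp(-i\int_0^t\Im D_\epsilon)$ removes $\Im D_\epsilon$. It also multiplies each pair $(x_\alpha,y_\alpha)$ by a common time-dependent phase, which does not change the law of $W$. Hence
\[
D_\epsilon+W\sim\Re D_\epsilon+W,
\]
and the same holds for $D'$. Now $\Re D$ and $\Re D'$ are both white noises of intensity $\sigma$. Letting $\epsilon\to0$ therefore gives
\begin{equation}\label{chain}
X\sim D+W\sim\Re D'+W\sim Y .
\end{equation}
This proves Theorem~\ref{t1}. \qed

\section{The invariant volume form}\label{volume}

In this section $S_+,S_->0$. Let $\beta$ be a \emph{cominuscule} simple root, that is, one that has coefficient one in the highest root. Every simple root of $\mathrm{SL}(n,\mathbf C)$ is cominuscule.

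Let $\varpi$ be the corresponding fundamental weight. Give the irreducible representation of highest weight $\varpi$ a $K$-invariant norm, and let $v_0$ be a unit highest weight vector. The projective orbit $\mathcal M=G[v_0]$ is a compact Hermitian symmetric space with $H^2(\mathcal M,\mathbf R)=\mathbf R$. Denote its complex dimension by $d$. For $\mathrm{SL}(n,\mathbf C)$ it is a Grassmannian.

Let $e_a$ run through the $H_l$, the $E_\alpha$ with $\alpha>0$, and the $E_\alpha$ with $\alpha<0$. Let $S_a$ be $s$, $S_+$ and $S_-$ in these three cases. Let $\xi_a$ be the holomorphic vector field generated by $e_a$, on the cone $Gv_0$ or on $\mathcal M$. The diffusion $h(t)v$ on the cone has generator
\[
\mathcal L=\sum_aS_a\,\xi_a\bar\xi_a+\tfrac12\big(\tau\,\mathcal C+\bar\tau\,\bar{\mathcal C}\big),\qquad
\mathcal C=\sum_l\xi_l^2+\sum_\alpha\xi_\alpha\xi_{-\alpha}.
\]

The Casimir operator $\mathcal C$ is $G$-invariant. At $v_0$ it equals $|\varpi|^2\mathcal E^2+(\varpi,\rho)\mathcal E$, where $\mathcal E$ is the holomorphic Euler field; this follows from $E_\alpha v_0=0$ for $\alpha>0$. By invariance the same identity holds on the whole cone. Thus $\mathcal C$ annihilates the functions on $\mathcal M$, and
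\begin{equation}\label{drift}
\mathcal L\log|v|^2=\Phi([v])+(\varpi,\rho)\Re\tau,\qquad
\Phi=\sum_aS_a\,\xi_a\bar\xi_a\log|v|^2 .
\end{equation}
For a unit vector $v$, the term with index $a$ in $\Phi$ equals $S_a\big(|e_av|^2-|(e_av,v)|^2\big)$.

\begin{proposition}
The diffusion on $\mathcal M$ has a smooth stationary probability measure $\mu$ such that
\[
\int\Phi\,d\mu=L\,(\varpi,\rho).
\]
\end{proposition}

\begin{proof}
\emph{A Poisson structure.} Put
\[
P_\alpha=E_\alpha-E_{-\alpha},\qquad Q_\alpha=i(E_\alpha+E_{-\alpha}),\qquad r=\tfrac12\sum_{\alpha>0}Q_\alpha\wedge P_\alpha .
\]
This is the standard $r$-matrix of $K$, and its Schouten bracket $[r,r]$ is $\mathrm{Ad}\,K$-invariant \cite{lw}. Let $r_{\mathcal M}$ be the bivector field that it induces on $\mathcal M$. Following \cite{krr}, set
\[
\Pi=s\,\Pi_0+c\,r_{\mathcal M},\qquad \Pi_0=i\sum_a\xi_a\wedge\bar\xi_a .
\]

The real bivector $\Pi_0$ is $K$-invariant, so $[r_{\mathcal M},\Pi_0]=0$. The trivectors $[\Pi_0,\Pi_0]$ and $[r_{\mathcal M},r_{\mathcal M}]$ are $K$-invariant. They vanish, because each point of $\mathcal M$ is fixed by an element of $K$ that acts as $-1$ on the tangent space. Hence $\Pi$ is a Poisson structure.

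The part of type $(1,1)$ of $\frac12Q_\alpha\wedge P_\alpha$ is $i(\xi_\alpha\wedge\bar\xi_\alpha-\xi_{-\alpha}\wedge\bar\xi_{-\alpha})$. Therefore
\begin{equation}\label{oneone}
\Pi^{1,1}=i\sum_aS_a\,\xi_a\wedge\bar\xi_a .
\end{equation}
For a nonzero covector $\theta$ of type $(1,0)$ this gives
\[
\Pi(\theta+\bar\theta,\bar\theta)=i\sum_aS_a|\theta(\xi_a)|^2\ne0,
\]
so $\Pi$ is nondegenerate.

\emph{Stationarity.} Let $\Omega$ be the symplectic form inverse to $\Pi$, with the sign fixed by $\Omega(\Pi)=d$. Let $\mu$ be the normalized volume form $\Omega^d$. Every two-form $\eta$ satisfies
\begin{equation}\label{wedge}
\eta(\Pi)\,\Omega^d=d\cdot\eta\wedge\Omega^{d-1}.
\end{equation}
For a function $f$ on $\mathcal M$, Eq.~(\ref{oneone}) gives $\mathcal Lf=(-i\partial\bar\partial f)(\Pi)$. The form $\partial\bar\partial f$ is exact, so $\int\mathcal Lf\,d\mu=0$ by Stokes' theorem. Thus $\mu$ is stationary.

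In the same way $\Phi=\eta(\Pi)$, where $\eta=-i\partial\bar\partial\log|v|^2$ is a closed form on $\mathcal M$. Since $H^2$ is one-dimensional, $[\eta]=\chi[\Omega]$ for some number $\chi$. By (\ref{wedge}),
\[
\int\Phi\,d\mu=d\cdot\chi .
\]

\emph{Computation of $\chi$.} Let $\mathbb P\subset\mathcal M$ be the projective line through $v_0$ and $E_{-\beta}v_0$. It is a component of the fixed set of the torus $\exp(i\ker\beta)$, and this torus preserves $\Pi$.

Along $\mathbb P$ the tangent space splits into $T\mathbb P$ and the sum $N$ of the nontrivial weight spaces of the torus. By invariance $\Pi=\Pi_{\mathbb P}+\Pi_N$ accordingly, so $\Omega|_{\mathbb P}$ is the inverse of $\Pi_{\mathbb P}$. The fields $\xi_l$ and $\xi_{\pm\beta}$ are tangent to $\mathbb P$. The other $\xi_\alpha$ have nontrivial weight and lie in $N$.

For a unit vector $v$ over $\mathbb P$ put $p=|(v,v_0)|^2$. The fields $\xi_\beta$, $\xi_{-\beta}$ and $\xi_l$ then give the three terms of
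\[
\eta(\Pi_{\mathbb P})=\frac{|\beta|^2}2\Big[S_+(1-p)^2+S_-p^2+2s\,p(1-p)\Big]
=\frac{|\beta|^2}2\Big[S_+(1-p)+S_-p\Big].
\]
On $\mathbb P$ one has $\Omega=\eta/\eta(\Pi_{\mathbb P})$. The variable $p$ is uniform on $[0,1]$ under the area form $\eta$. Hence
\[
\frac1\chi=\frac{\int_{\mathbb P}\Omega}{\int_{\mathbb P}\eta}
=\frac2{|\beta|^2}\int_0^1\frac{dp}{S_+(1-p)+S_-p}=\frac2{|\beta|^2L}.
\]

Finally, exactly $d$ positive roots are not orthogonal to $\varpi$, and each of them has $(\varpi,\alpha)=|\beta|^2/2$. So $d\,|\beta|^2/2=(\varpi,\rho)$.
\end{proof}

\section{Statistics of Lyapunov exponents}\label{stat}

The process $h$ has independent stationary increments with finite moments. Hence $R(h(t))/t$ converges almost surely, and in mean, to a deterministic vector \cite{oseledec}. By Theorem~\ref{t1}, $\lambda(t)$ converges to the same vector, which I denote by $\lambda$.

\begin{theorem}\label{t2}
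Let $\kappa=\frac12(L+\Re\tau)=\frac12(L+\sigma-\vartheta)$. If $\varpi$ is the fundamental weight of a cominuscule root, then
\[
(\varpi,\lambda)=\kappa\,(\varpi,\rho).
\]
In particular $\lambda=\kappa\rho$ for $G=\mathrm{SL}(n,\mathbf C)$.
\end{theorem}

\begin{proof}
If $S_+S_-=0$ then $\kappa=0$, and the claim follows from Theorem~\ref{t3} below. Otherwise, let $[v]$ have law $\mu$, with $|v|=1$. By (\ref{drift}) and the Proposition,
\[
\av{\log|h(t)v|^2}=t\,(L+\Re\tau)(\varpi,\rho).
\]
If $h=k_1e^Rk_2$, then
\[
|(k_2v,v_0)|\le e^{-(\varpi,R)}|hv|\le1 .
\]
The logarithm of the left side is $\mu$-integrable, uniformly in $k_2$, because $\mu$ has a bounded density with respect to the $K$-invariant measure. Hence $\av{\log|h(t)v|}=\av{(\varpi,R(h(t)))}+O(1)$. Divide by $t$ and let $t\to\infty$.
\end{proof}

Consider now a nonzero noise with $S_+S_-=0$. Then $\tau=0$ and $\sigma=\vartheta>0$, and the vorticity is $\pm i$ times the Hilbert transform of the strain. For a simple root $\beta$, let $n_\beta(t)$ be the coefficient of $E_\beta$ in $\log n(t)$, where $g(t)=k(t)a(t)n(t)$.

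\begin{theorem}\label{t3}
Let $G$ be any complex simple group as above, and let $S_+S_-=0$ and $\sigma>0$.
\begin{enumerate}
\item[(i)] The process $R(g(t))$ has the same law as the element of the closed positive chamber that is $K$-conjugate to the integrated strain $\frac12\int_0^t(X+X^\dagger)\,dt'$. In particular $\lambda=0$.
\item[(ii)] For each $\epsilon>0$ there is a constant $C$ such that, for all $t\ge1$ and all simple roots $\beta$,
\[
\mathrm{Prob}\Big(|n_\beta(t+1)-n_\beta(t)|\ge e^{-C\sqrt t}\Big)\ge1-\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Conjugating $Y$ by a representative of the longest Weyl element exchanges $S_+$ and $S_-$. So one may assume $S_-=0$ and $S_+=4\sigma$. By (\ref{chain}), $X$ is then equivalent to the triangular white noise
\[
Y^\circ=\Re D'+\sum_{\alpha>0}x_\alpha E_\alpha,\qquad\av{|x|^2}=4\sigma .
\]

Let $g_*$ be the product for isotropic white noise with strain $\sigma$. Its Iwasawa part $an$ is driven by $\sigma\rho+Y^\circ$. This is the main formula of \cite{gamba}, and it is the standard horospherical form of Brownian motion on $G/K$ (see \cite{abj}). By Girsanov's theorem, removing the drift multiplies the law on $[0,t]$ by
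\[
\exp\big[-(\rho,\log a(g_*(t)))+\sigma|\rho|^2t/2\big].
\]

Now average over conjugation by $K$, using the isotropy of $g_*$. It follows that the law of $g^\dagger g$ on $[0,t]$ has density
\begin{equation}\label{doob}
e^{\sigma|\rho|^2t/2}\,\varphi(g_*(t))
\end{equation}
with respect to that of $g_*^\dagger g_*$. Here, by Harish-Chandra's formula for complex groups \cite{helgason},
\[
\varphi(g)=\int_Ke^{-(\rho,\log a(gk))}\,dk=\prod_{\alpha>0}\frac{(\alpha,R(g))}{\sinh(\alpha,R(g))}.
\]

(i) The process $R(g_*(t))$ is a diffusion in the chamber with generator
\[
\frac\sigma2\Delta+\sigma\,\nabla\log\prod_{\alpha>0}\sinh(\alpha,R)\cdot\nabla .
\]
Its density at time $t$ is proportional to $e^{-|R|^2/2\sigma t}\prod_{\alpha>0}(\alpha,R)\sinh(\alpha,R)$ \cite{abj,biane}. The Doob transform (\ref{doob}) replaces $\sinh(\alpha,R)$ by $(\alpha,R)$ in both expressions. The results are the generator and the density of the radial part of a Brownian motion of intensity $\sigma$ in $\fr p$. The integrated strain is such a Brownian motion.

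(ii) For $g_*$ one has $\dot n_\beta=e^{-(\beta,\log a)}x_\beta$. Hence
\[
n_\beta(t+1)-n_\beta(t)=e^{-(\beta,\log a(t))}\,N_t ,
\]
where $N_t$ is independent of the past. The law of $N_t$ does not depend on $t$ and has no atom at zero.

The cocycle property of $a$ and the bound $|\log a(g)|\le|R(g)|$ give
\[
\varphi(g'g)\le e^{|\rho||R(g')|}\varphi(g).
\]
So the ratio of the densities (\ref{doob}) at times $t+1$ and $t$ has a bounded conditional second moment. By the Cauchy--Schwarz inequality, the probability that $|N_t|\le\delta$ under the law of $g^\dagger g$ tends to zero with $\delta$, uniformly in $t$.

Finally $|\log a(t)|\le|R(g(t))|$, and by (i) the law of $R(g(t))/\sqrt t$ does not depend on $t$. The claim follows.
\end{proof}

\section{Examples}\label{examples}

\paragraph*{The case of $\fr{sl}(n,\mathbf C)$.}
Here $\rho_k=n+1-2k$, and Theorem~\ref{t2} is formula (\ref{main}). It determines how far the spectrum can move away from (\ref{white}).

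\begin{corollary}
Fix $\sigma,\vartheta>0$. Let $X$ range over the centered, stationary, isotropic, scale-invariant Gaussian noises on $\fr{sl}(n,\mathbf C)$ with these intensities of strain and vorticity. Then $\lambda_k=\kappa\,(n+1-2k)$, and $\kappa$ takes exactly the values in $[\kappa_{\min},\sigma]$, where
\begin{equation}\label{kmin}
\kappa_{\min}=\frac{\sigma-\vartheta}2+\frac{\sqrt{\sigma\vartheta}}{\log\left|\dfrac{\sqrt\sigma+\sqrt\vartheta}{\sqrt\sigma-\sqrt\vartheta}\right|}
\end{equation}
for $\sigma\ne\vartheta$, and $\kappa_{\min}=0$ for $\sigma=\vartheta$. The value $\kappa=\sigma$ is attained only by white noise. The bound (\ref{kmin}) is strictly positive for $\sigma\ne\vartheta$.
\end{corollary}

\begin{proof}
By (\ref{sv}), $s=\sigma+\vartheta$ is fixed. By (\ref{constraint}), $|c|$ takes all the values in $[0,2\sqrt{\sigma\vartheta}]$. The function $L=c/\operatorname{artanh}(c/s)$ is continuous and strictly decreasing in $|c|$, and equals $s$ at $c=0$.

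At the other endpoint $S_+$ and $S_-$ are the two numbers $(\sqrt\sigma\pm\sqrt\vartheta)^2$, which gives (\ref{kmin}). If $\sigma\neq\vartheta$, their logarithmic mean is strictly larger than their geometric mean $|\sigma-\vartheta|$. Hence $\kappa_{\min}>0$.
\end{proof}

When $S_+S_-=0$, Theorem~\ref{t3} says that the logarithms of the singular values of $g(t)$ form a traceless Dyson Brownian motion. At every $t>0$ the finite-time exponents have, on $\sum\lambda_k=0$, the GUE density
\[
\mathrm{const}\cdot\prod_{j<k}(\lambda_j-\lambda_k)^2\,\exp\Big(-\frac t{2\sigma}\sum_k\lambda_k^2\Big).
\]

Theorem~\ref{t1} also gives exact moments for all values of the parameters. Add to $Y$ an independent scalar noise $n^{-1/2}\zeta(t)$, so that the diagonal entries become independent. This multiplies $\av{\mathrm{Tr}\,h^\dagger h}$ by $e^{2\sigma t/n}$. By It\^o's formula, the mean squared norms of the rows of $h$ then obey a closed linear system, with matrix $n\Re\tau+\mathsf S$, where $\mathsf S_{jk}=s+c\operatorname{sgn}(k-j)$. Hence
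\begin{equation}\label{second}
\av{\mathrm{Tr}\,g^\dagger(t)g(t)}=e^{(n\Re\tau-2\sigma/n)t}\sum_{j,k}\big(e^{t\mathsf S}\big)_{jk}.
\end{equation}

Suppose that $c\ne0$ and $S_\pm>0$, and put $\ell=\log(S_+/S_-)$. The matrix $\mathsf S$ has the positive eigenvector $e^{-j\ell/n}$, with eigenvalue $c\coth(\ell/2n)$. The growth rate of (\ref{second}) is therefore
\[
2\kappa\Big(n-\frac1n\Big)+\frac{L\ell^2}{4n}\Big[\psi\Big(\frac\ell{2n}\Big)-\psi\Big(\frac\ell2\Big)\Big],\qquad\psi(u)=\frac{u\coth u-1}{u^2}.
\]
The first term is the growth rate for an isotropic white noise with the same Lyapunov spectrum. The second term is strictly positive, because $\psi(u)=\sum_{j\ge1}2/(u^2+\pi^2j^2)$ decreases in $|u|$. Thus no isotropic white noise reproduces both the spectrum and the second moment.

\paragraph*{The orthogonal and symplectic cases.}
For $\fr{so}(n,\mathbf C)$ with $n\ge5$, Theorem~\ref{t2} gives the largest exponent in the vector representation. For $\fr{sp}(n,\mathbf C)$ it gives the sum of the $n$ largest exponents. In both cases the white-noise value is multiplied by $\kappa/\sigma$, so the Corollary applies to these quantities too.

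I expect that $\lambda=\kappa\rho$ on every complex simple group. I have not proved this for the remaining exponents when $0<|c|<s$. The obstacle is that the bivector $\Pi$ is in general not Poisson on a flag manifold that is not symmetric.

\appendix
\section{Time-ordered exponentials of Gaussian noise}

Fix an interval $[0,t_0]$. A \emph{noise of size $\Gamma$} is a linear map $f\to X(f)$ from real $L^2[0,t_0]$ to jointly Gaussian matrices, not necessarily centered, such that $\av{|X(f)|^2}\le\Gamma\|f\|^2$. By Wick's theorem, the map
\[
J\big(f(t_1)f'(t_2)\big)=X(f)X(f')-\av{X(f)X(f')}
\]
extends linearly to $L^2([0,t_0]^2)$, with $\av{|J(F)|^2}\le\mathrm{const}\cdot\Gamma^2\|F\|^2$. For $u<v$ set
\[
B_{uv}=X(\mathbf 1_{[u,v]}),\qquad A_{uv}=J(\mathbf 1_{u<t_2<t_1<v})+q_{uv}.
\]
The deterministic matrix $q_{uv}$ is chosen as follows.
\begin{enumerate}
\item[(a)] If $X$ is a random trigonometric polynomial, $q_{uv}$ is the mean of the iterated integral $\int_{u<t_2<t_1<v}X(t_1)X(t_2)$.
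\item[(b)] If the matrix $\av{X(f)X(f')}$ is symmetric in $f$ and $f'$, then $q_{uv}=\frac12\av{B_{uv}^2}$.
\end{enumerate}
The two choices agree when both apply. Case (b) covers all the noises whose limits are taken in the paper, except for the truncated Fourier series. The reason is that the product $X(f)X(f')$ involves only the first covariance in (\ref{cov}).

In both cases Chen's relation holds:
\[
A_{uw}=A_{uv}+A_{vw}+B_{vw}B_{uv}.
\]
For a smooth or piecewise constant noise, $A$ is the ordinary iterated integral. For a white noise plus an independent piecewise constant one, it is the Stratonovich iterated integral.

Suppose that $|q_{uv}|\le\Gamma(v-u)$. All moments are equivalent on a Gaussian chaos of bounded order. Hence the $L^p$ norms of $B_{uv}$ and $A_{uv}$ are $O((v-u)^{1/2})$ and $O(v-u)$ for every $p$. By Kolmogorov's criterion for rough paths \cite[Thm.~3.1]{fh}, the quantity
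\[
\mathcal N=\sup_{u<v}\frac{|B_{uv}|}{(v-u)^{2/5}}+\sup_{u<v}\frac{|A_{uv}|}{(v-u)^{4/5}}
\]
has moments bounded in terms of $\Gamma$, $t_0$ and the size of the matrices.

I use the following form of Lyons' theorem for linear equations \cite{lyons,fpm}. If Chen's relation holds and $\mathcal N<\infty$, then the ordered products of $1+B_{uv}+A_{uv}$ over partitions of $[0,t]$ converge to a continuous function $g(t)$. The error is at most $C(\mathcal N,t_0)\cdot\mathrm{mesh}^{1/5}$, where $C$ is locally bounded. For ordinary or Stratonovich iterated integrals, $g$ is the corresponding solution of $\dot g=Xg$.

\begin{lemma}
Let $X_j$ and $X$ be noises with a common bound $\Gamma$ on their sizes and on $|q_{uv}|/(v-u)$. Suppose that $q^j_{uv}\to q_{uv}$ for all $u<v$. If $X_j\to X$ in finite-dimensional laws, then so does $g_j\to g$. If $X_j(f)\to X(f)$ in mean square for every $f$, then $g_j(t)\to g(t)$ in probability.
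\end{lemma}

\begin{proof}
Approximate the indicator of a triangle in $L^2$ by finite sums of products $f(t_1)f'(t_2)$. The resulting error in $J$ is small uniformly in $j$. So any finite family of the variables $B^j_{uv},A^j_{uv}$ converges in the stated sense. The norms $\mathcal N_j$ are tight. Hence $g_j(t)$ is approximated in probability, uniformly in $j$, by the product over a fixed partition. That product is a continuous function of such a finite family.
\end{proof}

The Lemma applies directly to piecewise constant averages of a noise or of its diagonal part. This gives the definition of $g$ in Sec.~\ref{noise} and the limit $\epsilon\to0$ in Sec.~\ref{reduction}. It also applies to the limit $T\to\infty$. There the sizes are bounded by Parseval's identity, and $q_{uv}=\frac12\tau(v-u)\sum_jF_j^2$ does not depend on $T$.

It remains to treat the limit $\Lambda\to\infty$ for the truncations of $i\Theta+X^T$ to the modes with $|2\pi m/T-(\alpha,\Xi)|\le\Lambda$. Here $T$, $\Theta$ and $\Xi$ are fixed. For the truncated noise,
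\[
\av{X(t_1)X(t_2)}=-\Theta^2+\tau\sum_a\delta_a(t_1-t_2)\,e_ae_a^\dagger,\qquad
\delta_a(t)=\frac1T\sum_m e^{2\pi imt/T},
\]
where $m$ runs over the retained modes along $e_a$.

Each $\delta_a$ is a symmetric Dirichlet kernel plus a bounded number of terms whose frequencies tend to infinity with $\Lambda$. The integral of the Dirichlet kernel over the triangle $u<t_2<t_1<v$ is half the squared norm of a Fourier projection of $\mathbf 1_{[u,v]}$. It is at most $(v-u)/2$ and converges to this value. The other terms contribute $O((v-u)^2)$, and they tend to zero by the Riemann--Lebesgue lemma.

So $q_{uv}$ satisfies the required bound and converges to the value (b) for $i\Theta+X^T$. The symmetric truncations of $\tilde X^T$ fall directly under case (b).

\end{document}
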